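\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amsfonts,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{\LARGE \bf
A Short Convergence Proof for Off-Policy Actor-Critic\\
with Policy Consensus, and the Hypothesis It Needs
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the theorem of Zhang and Zavlanos that their distributed off-policy actor-critic method converges almost surely to the zeros of its mean update. The theorem cannot be proved as printed, except under a reading that makes it vacuous. Specifically, we give one counterexample for the gradient temporal difference critic and one for an ideal critic. The published argument uses two properties that are not among its assumptions: the mean update ascends an objective, and the sampling noise averages out. With these made explicit, we prove the full conclusion in less than a page. The proof uses the convergence of $L^2$-bounded martingales and calculus, and no differential equation. For the temporal difference critic with orthonormal policy features, we also prove the ascent property.
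\end{abstract}

\section{INTRODUCTION}
\label{sec:intro}

Actor-critic methods solve reinforcement learning problems by coupling two recursions, one that evaluates a policy and one that improves it \cite{konda}. Off-policy versions \cite{degris,silver} learn from data generated by a fixed behavioral policy. This suits networks of agents, since a single stream of data can serve agents that hold different estimates of the policy.

Off-policy methods are of two kinds. Those in \cite{degris,silver} drop a term from the gradient of the objective. This was first justified by a policy improvement theorem \cite[Theorem 1]{degris}, which an erratum later restricted to tabular policies; see also \cite{imani}. Those in \cite{imani,suttle,cofpac} restore the missing term by reweighting the states. The examples in \cite{imani,liu} show that methods of the first kind can settle on poor policies, and \cite{nota} shows that a related on-policy update need not be a gradient. These examples do not rule out that bounded iterates always approach the zeros of the mean update.

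In this paper, we are concerned with exactly this claim, which Zhang and Zavlanos make for a distributed method with policy consensus \cite[Theorem IV.12]{zz}. Their proof takes the regularity of the critic from \cite{degris}, a consensus estimate from \cite{bj}, the approximation by an ordinary differential equation (ODE) from \cite{borkar}, and a limit set theorem from \cite{bj,bhs}. Its Lyapunov function comes from the unrestricted form of \cite[Theorem 1]{degris}. We show that this last step cannot be repaired, because the claim itself fails. Therefore, we do not prove the printed statement, except under a literal reading that makes it vacuous. We prove its conclusion when the ascent and averaging properties used in \cite{zz} are taken as hypotheses, and we do so without any of the four imported results. We also derive the ascent property for the critic of \cite{zz} when the policy features are orthonormal.

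The closest proof to ours is that of Bianchi, Fort and Hachem \cite[Theorem 1]{bfh}, for general distributed stochastic approximation with a Lyapunov function. It assumes identically distributed weights, step sizes whose successive ratios tend to one, compact sublevel sets, and martingale difference noise. We need none of these. Our separation of the average from the disagreement follows \cite{bj,bfh}. Absorbing the tail of the noise into the iterate, and showing that a noncritical level is eventually crossed in one direction only, are classical devices \cite{dlm,amp,ky}. The usual next step is an estimate of the excursions away from the zero set. We replace it with a short argument that we have not seen used for this purpose: a Lyapunov function remains one after a small bump is added to it, so the level-crossing argument can simply be applied again.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:pf} states the algorithm and the possible readings of the claim. Section~\ref{sec:convergence} contains the convergence proof, which consists of Lemma~\ref{lem:consensus} and Theorem~\ref{thm:main}. Section~\ref{sec:examples} gives the counterexamples, and Section~\ref{sec:conclusion} concludes.

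\section{Preliminaries}
\label{sec:prelim}

\subsection{The Reinforcement Learning Problem}
A network of $N$ agents controls a Markov decision process with joint state $s$, joint action $a\in\R^m$ and discount factor $\gamma\in(0,1)$. Agent $i$ receives the reward $r_i(s,a)$. The policies are $\pi_\theta(s)=\phi(s)^T\theta$, where $\theta\in\R^n$ and $\phi(s)\in\R^{n\times m}$. We write $V_i^\theta(s)$ and $Q_i^\theta(s,a)$ for the discounted value functions of $\pi_\theta$ with reward $r_i$.

The samples $(s_t,a_t)$ are generated by a fixed behavioral policy $\beta$. As in \cite[Assumptions IV.1, IV.2, IV.5]{zz}, the chain $s_t$ is irreducible and aperiodic with a stationary law, and $r_i$ and $\phi$ are bounded. Let $\E_\beta$ denote expectation over a stationary transition $(s,a,s')$. The objective is $J_\beta(\theta)=\sum_i\E_\beta[V_i^\theta(s)]$. We also set
\[
G(s)=\phi(s)\phi(s)^T,\qquad \bar G=\E_\beta[G(s)].
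\]

\subsection{Actor Critic Method}
In place of $\nabla J_\beta$, the actor of \cite{silver} aims to follow
\begin{equation}
\label{eq:semi}
\hat\nabla J_\beta(\theta)=\sum_i\E_\beta\big[\phi(s)\nabla_aQ_i^\theta(s,a)|_{a=\pi_\theta(s)}\big].
\end{equation}
Following \cite[Assumption III.1]{zz}, the critic of agent $i$ represents $Q_i^\theta(s,a)$ by $\psi_\theta(s,a)^Tw_i$, with the compatible features
\begin{equation}
\label{eq:features}
\psi_\theta(s,a)=\phi(s)\big(a-\pi_\theta(s)\big).
\end{equation}
We denote by $\chi_i(\theta)$ the value of $w_i$ that the critic assigns to the policy $\pi_\theta$.

\section{Problem formulation}
\label{sec:pf}

Every agent takes a local step and then averages with its neighbors, using a random weight matrix $W_t$:
\begin{equation}
\label{eq:alg}
\begin{split}
u_j(t)&=\theta_j(t)+\alpha_tG(s_t)w_j(t),\\
\theta_i(t+1)&=\textstyle\sum_jW_t(i,j)\,u_j(t).
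\end{split}
\end{equation}
The analysis in \cite{zz} concerns converged critics, that is,
\begin{equation}
\label{eq:converged}
w_j(t)=\chi_j(\theta_j(t)).
\end{equation}
Up to a shift of the sample index, \eqref{eq:alg}--\eqref{eq:converged} is \cite[Eq.~(12)]{zz}. Define
\[
\chi=\frac1N\sum_i\chi_i,\qquad F=\bar G\chi,\qquad \Lambda=\{\theta:F(\theta)=0\}.
\]
Since $\chi^TF=\E_\beta\|\phi(s)^T\chi\|^2$, we have $\theta\in\Lambda$ exactly when the sampled direction $G(s)\chi(\theta)$ vanishes almost surely (a.s.).

The claim of \cite[Theorem IV.12]{zz} is that every $\theta_i(t)$ converges to $\Lambda$ a.s. Its hypotheses are those of Section~\ref{sec:prelim}, Assumptions~\ref{as:step}--\ref{as:compact} below, and the following condition.
\begin{itemize}
\item[(Z)] The compact set that contains the iterates contains a local maximizer of $J_\beta$, the set $\Lambda$ is compact, and $J_\beta(\Lambda)$ has an empty interior.
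\end{itemize}

Three meanings of $\chi_i$ occur in \cite{zz}, and we need to keep them apart. The first is the definition given there. For the \emph{gradient temporal difference (GTD) critic} \cite{maei}, $\chi_i(\theta)$ is the solution $w$ of
\begin{equation}
\label{eq:td}
\E_\beta\big[\psi_\theta\big(r_i+\gamma\psi_\theta(s',\pi_\theta(s'))^Tw-\psi_\theta^Tw\big)\big]=0,
\end{equation}
where omitted arguments are $(s,a)$. For this to define $\chi_i$, we take it that $\E_\beta\|a\|^2<\infty$ and that the solution is unique for every $\theta$.

\begin{lemma}
\label{lem:critic}
For the GTD critic, every $\chi_i$ is smooth. Moreover, $C(\theta)=\E_\beta[\psi_\theta\psi_\theta^T]$ is positive definite and $\chi=C^{-1}\nabla\ell$, where
\[
\ell(\theta)=-\frac1{2N}\sum_i\E_\beta\big[r_i(s,a)\|a-\pi_\theta(s)\|^2\big].
\]
\end{lemma}
\begin{proof}
By \eqref{eq:features}, $\psi_\theta(s',\pi_\theta(s'))=0$. Thus \eqref{eq:td} reads $C(\theta)w=\E_\beta[r_i\psi_\theta]$, and uniqueness makes the positive semidefinite matrix $C(\theta)$ invertible. The coefficients of this system are polynomials in $\theta$, so its solution is smooth. The average of the right-hand sides over $i$ is $\nabla\ell$.
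\end{proof}

The second meaning is the \emph{ideal critic} of \cite{silver}, for which $\phi(s)^T\chi_i(\theta)$ is the least-squares fit under $\E_\beta$ to $\nabla_aQ_i^\theta(s,a)|_{a=\pi_\theta(s)}$. Then $F=\hat\nabla J_\beta/N$. The proof in \cite{zz} identifies these two fields up to the constant factor.

The third meaning takes \cite[Assumption III.1]{zz} \emph{literally}, as an identity for the true value functions. In this case the claim is true for a trivial reason.

\begin{proposition}
\label{prop:literal}
Suppose that $Q_i^\theta(s,a)=\psi_\theta(s,a)^T\chi_i(\theta)$ for all $i,\theta,s,a$, possibly up to a term that does not depend on $a$. Then $\Lambda=\R^n$.
\end{proposition}
\begin{proof}
At $a=\pi_{\theta+\lambda\chi_i(\theta)}(s)$, the right-hand side equals $\lambda\|\phi(s)^T\chi_i(\theta)\|^2$. Since $Q_i^\theta$ is bounded and $\lambda\in\R$ is arbitrary, $\phi(s)^T\chi_i(\theta)=0$. Hence $F\equiv0$.
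\end{proof}

Under the literal reading, convergence to $\Lambda$ therefore says nothing, and (Z) never holds. Under the other two readings the claim is false, as we show in Section~\ref{sec:examples}.

\section{Convergence Analysis}
\label{sec:convergence}

In this section, we replace the $N$ local parameters by a single sequence with increments $\alpha_t(F+o(1))$, and we study this sequence one sample path at a time. We begin with the parts of \cite[Assumptions IV.3, IV.4, IV.6]{zz} that we need.

\begin{assumption}
\label{as:step}
The step sizes $\alpha_t>0$ are deterministic, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.
\end{assumption}

Let $\Pi=I-\frac1N\one\one^T$. Let $\mathcal F_t$ be the history just before $W_t$ is drawn, which includes the sample at time $t$.

\begin{assumption}
\label{as:weights}
The matrix $W_t$ is nonnegative, $W_t\one=\one$, and $\one^T\E[W_t|\mathcal F_t]=\one^T$. The spectral norm of $\E[W_t^T\Pi W_t|\mathcal F_t]$ is at most a constant $\rho_W<1$.
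\end{assumption}

In \cite{zz} these expectations are written without conditioning, but the bound is applied conditionally on the past. The two forms agree when $W_t$ is independent of $\mathcal F_t$.

\begin{assumption}
\label{as:compact}
All the $\theta_i(t)$ lie in a fixed compact set.
\end{assumption}

Under \eqref{eq:converged} with continuous $\chi_i$, this makes the $w_i(t)$ uniformly bounded, so the next lemma applies.

\begin{lemma}
\label{lem:consensus}
Let Assumptions~\ref{as:step}--\ref{as:compact} hold, and let the $w_i(t)$ in \eqref{eq:alg} be $\mathcal F_t$-measurable with $\sup_t\E\|w_i(t)\|^2<\infty$. Then a.s.\ there is a sequence $x_t$ such that $\theta_i(t)-x_t\to0$ for all $i$ and
\begin{equation}
\label{eq:x}
x_{t+1}-x_t=\alpha_tG(s_t)\frac1N\sum_iw_i(t).
\end{equation}
\end{lemma}
\begin{proof}
Let $\Theta_t$ and $U_t$ have rows $\theta_i(t)^T$ and $u_i(t)^T$, and let bars denote averages over the agents. Using the Frobenius norm, put $d_t=(\E\|\Pi U_t\|^2)^{1/2}$, and let $\kappa=\sqrt{\rho_W}$. Since $W_t\one=\one$, we have $\Pi\Theta_{t+1}=\Pi W_t\Pi U_t$, so $\E\|\Pi\Theta_{t+1}\|^2\le\kappa^2d_t^2$. Also, $U_t-\Theta_t$ has $L^2$ norm at most $B\alpha_t$ for a constant $B$. By the triangle inequality and convexity,
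\[
d_{t+1}^2\le(\kappa d_t+B\alpha_{t+1})^2\le\kappa d_t^2+\frac{B^2\alpha_{t+1}^2}{1-\kappa}.
\]
Summing over $t$ gives $\sum_td_t^2<\infty$. Hence $\E\sum_t\|\Pi\Theta_t\|^2<\infty$, and $\theta_i(t)-\bar\theta(t)\to0$ a.s.

Next, let $\zeta_t=\bar\theta(t+1)-\bar u(t)$. Since $\zeta_t^T=\frac1N\one^T(W_t-I)U_t$, we have $\E[\zeta_t|\mathcal F_t]=0$. Since $\bar\theta(t+1)$ is a convex combination of the $u_j(t)$, we have $\|\zeta_t\|\le\|\Pi U_t\|$. The partial sums of $\sum_t\zeta_t$ thus form an $L^2$-bounded martingale and converge a.s. Take $x_t=\bar\theta(t)+\sum_{k\ge t}\zeta_k$. Then $x_{t+1}-x_t=\bar u(t)-\bar\theta(t)$, which is \eqref{eq:x}.
\end{proof}

Before the main result, we state the two properties that the proof in \cite{zz} uses but does not list as assumptions.

\begin{assumption}
\label{as:sampling}
(Averaging) Almost surely, there are matrices $R_t\to0$ with $\alpha_t(G(s_t)-\bar G)=R_t-R_{t+1}+o(\alpha_t)$.
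\end{assumption}

The proof of \cite[Lemma IV.10]{zz} treats the sampling noise as a martingale difference. If $G(s_t)-\bar G$ is one, then $\sum_t\alpha_t(G(s_t)-\bar G)$ converges a.s., and its tails serve as $R_t$. Our assumption also admits dependent samples, as we show after Corollary~\ref{cor:ortho}.

Call $L:\R^n\to\R$ an \emph{ascent function} if it is continuously differentiable, $\langle\nabla L,F\rangle>0$ outside $\Lambda$, and $L(\Lambda)$ has an empty interior.

\begin{assumption}
\label{as:ascent}
(Ascent) An ascent function exists.
\end{assumption}

The argument in \cite{zz} takes $L=J_\beta$. There, smoothness is tacit, the empty interior is part of (Z), and the inequality is drawn from \cite[Theorem 1]{degris}. We allow any $L$, and we do not use the rest of (Z).

\begin{theorem}
\label{thm:main}
Let the $\chi_i$ be given by the GTD critic, or be any other locally Lipschitz maps. Under Assumptions~\ref{as:step}--\ref{as:compact}, \ref{as:sampling} and \ref{as:ascent}, the iterates \eqref{eq:alg}--\eqref{eq:converged} satisfy $\theta_i(t)-\theta_j(t)\to0$ and $\operatorname{dist}(\theta_i(t),\Lambda)\to0$ a.s.\ for all $i,j$.
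\end{theorem}
\begin{proof}
Fix a sample path on which $x_t$ and $R_t$ exist. Consensus follows from Lemma~\ref{lem:consensus}. The sequence $x_t$ is bounded and $w_i(t)-\chi_i(x_t)\to0$, so \eqref{eq:x} gives $x_{t+1}-x_t=\alpha_tG(s_t)\chi(x_t)+o(\alpha_t)$. In particular, $\chi(x_{t+1})-\chi(x_t)=O(\alpha_t)$. Let $y_t=x_t+R_t\chi(x_t)$. Then $\theta_i(t)-y_t\to0$ and
\begin{align*}
y_{t+1}-y_t&=\big(\alpha_tG(s_t)+R_{t+1}-R_t\big)\chi(x_t)+o(\alpha_t)\\
&=\alpha_tF(y_t)+o(\alpha_t).
\end{align*}
By the mean value theorem, every ascent function $L$ satisfies
\begin{equation}
\label{eq:inc}
L(y_{t+1})-L(y_t)=\alpha_t\big(\langle\nabla L,F\rangle(y_t)+o(1)\big).
\end{equation}

\emph{For every ascent function $L$, the sequence $L(y_t)$ converges.} Otherwise, choose $c\notin L(\Lambda)$ strictly between its lower and upper limits. Then $L(y_t)\ge c>L(y_{t+1})$ for infinitely many $t$. Let $z$ be a limit point of $y_t$ along these times. By \eqref{eq:inc}, $L(z)=c$ and $\langle\nabla L,F\rangle(z)\le0$. The inequality forces $z\in\Lambda$, which contradicts the choice of $c$.

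\emph{Every limit point $z$ of $y_t$ lies in $\Lambda$.} Otherwise, a closed ball of some radius $\delta>0$ around $z$ misses the closed set $\Lambda$. Let $h(y)=\max(0,\delta^2-\|y-z\|^2)^2$, and let $L$ be an ascent function. Since $\langle\nabla L,F\rangle$ has a positive minimum on the ball, $L+\varepsilon h$ is also an ascent function for small $\varepsilon>0$. Both converge along $y_t$, so $h(y_t)$ converges, necessarily to $h(z)=\delta^4$. This means that $y_t\to z$. But then \eqref{eq:inc} and $\sum_t\alpha_t=\infty$ give $L(y_t)\to\infty$, a contradiction.

Since $y_t$ is bounded, $\operatorname{dist}(y_t,\Lambda)\to0$, and the same holds for every $\theta_i(t)$.
\end{proof}

For the GTD critic, a normalization of the features removes the need to assume ascent.

\begin{corollary}
\label{cor:ortho}
For the GTD critic with $\bar G=I$, Theorem~\ref{thm:main} holds without Assumption~\ref{as:ascent}.
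\end{corollary}
\begin{proof}
By Lemma~\ref{lem:critic}, $F=C^{-1}\nabla\ell$. Hence $\Lambda=\{\nabla\ell=0\}$, and $\langle\nabla\ell,F\rangle>0$ outside $\Lambda$. Since $\ell$ is a polynomial of degree at most two, $\Lambda$ is empty or an affine subspace on which $\ell$ is constant. Thus $\ell$ is an ascent function.
\end{proof}

Since $C\succ0$ implies $\bar G\succ0$, replacing $\phi$ by $\bar G^{-1/2}\phi$ always achieves this normalization without changing the class of policies. Note that $\ell$ is the objective of reward-weighted regression \cite{peters}. It involves only immediate rewards, so the points of $\Lambda$ need not be stationary for $J_\beta$.

We close this section with two extensions, which the proof above does not depend on. The first concerns Markov samples. Put $D_t=G(s_t)-\bar G$. If $\alpha_t=1/(t+1)$ and the chain obeys the strong law of large numbers, then Assumption~\ref{as:sampling} holds with $R_t=-\frac1t\sum_{k<t}D_k$. If the chain is uniformly ergodic, it holds for all step sizes in Assumption~\ref{as:step}, by the following argument of McLeish \cite{mcleish}. Let $\E_k$ be the expectation given $s_0,\dots,s_k$. Then $\|\E_{t-j}D_t\|\le B\lambda^j$ for some constants $B$ and $\lambda<1$, and
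\[
D_t=\E_0D_t+\sum_{0\le j<t}(\E_{t-j}-\E_{t-j-1})D_t.
\]
For each $j$, the partial sums of $\sum_{t>j}\alpha_t(\E_{t-j}-\E_{t-j-1})D_t$ form a convergent martingale. By Doob's inequality, the supremum of its norm has expectation $O(\lambda^j)$. These suprema are a.s.\ summable in $j$, and $\sum_t\alpha_t\E_0D_t$ converges absolutely. Hence $\sum_t\alpha_tD_t$ converges a.s., and its tails serve as $R_t$.

The second extension concerns critics that learn concurrently with the actors, a case that the closing remark of \cite[Section IV]{zz} sets aside. Because $\psi_\theta(s',\pi_\theta(s'))=0$, the update of \cite{maei} reduces to
\begin{equation}
\label{eq:lms}
w_i(t+1)=w_i(t)+\eta_t\psi\big(r_i(s_t,a_t)-\psi^Tw_i(t)\big),
\end{equation}
where $\psi=\psi_{\theta_i(t)}(s_t,a_t)$ and $w_i(0)$ is deterministic.

\begin{proposition}
\label{prop:concurrent}
Let each $(s_t,a_t)$ be drawn from the stationary law independently of the past, with $\E_\beta\|a\|^4<\infty$. Let $\eta_t$ satisfy Assumption~\ref{as:step}, with $\alpha_t/\eta_t\to0$. Then, for the GTD critic, Theorem~\ref{thm:main} and Corollary~\ref{cor:ortho} hold with \eqref{eq:lms} in place of \eqref{eq:converged}.
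\end{proposition}
\begin{proof}
Fix $i$ and write $w_t=w_i(t)$ and $C_t=C(\theta_i(t))$. By compactness, $\mu I\preceq C_t\preceq\mu^{-1}I$ for some constant $\mu>0$. We have
\[
w_{t+1}=w_t+\eta_tC_t\big(\chi_i(\theta_i(t))-w_t\big)+\eta_tM_t,
\]
where the $M_t$ are martingale differences with $\E\|M_t\|^2=O(1+\E\|w_t\|^2)$. Expanding the square gives $\E\|w_{t+1}\|^2\le(1-\mu\eta_t)\E\|w_t\|^2+O(\eta_t)$ for large $t$, so $\sup_t\E\|w_t\|^2<\infty$. Hence Lemma~\ref{lem:consensus} applies, and $\sum_t\eta_tM_t$ converges a.s. On almost every path, $v_t=w_t+\sum_{k\ge t}\eta_kM_k$ then satisfies
\[
v_{t+1}=(I-\eta_tC_t)v_t+\eta_tC_t\chi_i(x_t)+o(\eta_t).
\]
Since $\|I-\eta_tC_t\|\le1-\mu\eta_t$ for large $t$, the sequence $v_t$ is bounded, and so is $w_t$. This holds for every $i$, so \eqref{eq:x} gives $x_{t+1}-x_t=O(\alpha_t)=o(\eta_t)$. Therefore $e_t=\|v_t-\chi_i(x_t)\|$ satisfies $e_{t+1}\le(1-\mu\eta_t)e_t+o(\eta_t)$, and $e_t\to0$. Thus $w_i(t)-\chi_i(x_t)\to0$. Together with Lemma~\ref{lem:consensus}, this is all that the proof of Theorem~\ref{thm:main} takes from \eqref{eq:converged}.
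\end{proof}

\section{Counterexamples}
\label{sec:examples}

In this section, we show that the claim of \cite{zz} fails for the recursion \eqref{eq:alg}--\eqref{eq:converged} analyzed there. Both examples satisfy all its hypotheses, including (Z). Their states are independent, so Assumption~\ref{as:sampling} holds too, and only Assumption~\ref{as:ascent} is missing. We take $n=m=2$, $\gamma=1/2$ and $N=1$, so that
\[
\theta(t+1)=\theta(t)+\alpha_tG(s_t)\chi(\theta(t)).
\]
Any number of agents with a common reward and a common initial parameter follow the same recursion.

\subsection{The Ideal Critic}
Let the state space be $[-1,1]$ and $\phi\equiv I$. Let $p(a)$ and $q(a)$ be the two coordinates of $a/(1+\|a\|^2)$, and set
\[
s'=q(a)+\omega,\qquad r(s,a)=p(a)\big(4s-q(a)\big),
\]
where $\omega$ is independent noise, uniform on $[-\frac12,\frac12]$. The behavioral actions are standard Gaussian, so $\E_\beta[s]=0$.

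\begin{proposition}
\label{prop:ideal}
In this example, let $\theta(0)\ne0$ and let the step sizes satisfy Assumption~\ref{as:step}. With the ideal critic, Assumption~\ref{as:compact} and (Z) hold, but $\operatorname{dist}(\theta(t),\Lambda)\ge\|\theta(0)\|$ for all $t$.
\end{proposition}
\begin{proof}
Under $\pi_\theta\equiv\theta$, every state after the first has mean $q(\theta)$. Summing the discounted rewards gives
\begin{align*}
V^\theta(s)&=4p(\theta)s+2p(\theta)q(\theta),\\
Q^\theta(s,a)&=r(s,a)+2p(\theta)q(a)+p(\theta)q(\theta).
\end{align*}
Hence $J_\beta=2pq$, which has a global maximum at $(1,1)/\sqrt2$. By \eqref{eq:semi},
\[
\chi=F=p\nabla q-q\nabla p=\frac1{(1+\|\theta\|^2)^2}\begin{bmatrix}0&-1\\1&0\end{bmatrix}\theta.
\]
Thus $\Lambda=\{0\}$, and every step is orthogonal to $\theta(t)$. It follows that
\[
\|\theta(t)\|^2\le\|\theta(t+1)\|^2\le(1+\alpha_t^2)\|\theta(t)\|^2.
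\]
The norms are nondecreasing, and they are bounded because $\sum_t\alpha_t^2<\infty$. A large closed ball serves as the compact set.
\end{proof}

\subsection{The GTD Critic}
Let the states be independent and uniform on $[0,2]$, whatever the actions. Put $k=1$ if $s\le1$ and $k=2$ otherwise. Let $\phi(s)=\phi_k$ and $G_k=\phi_k\phi_k^T$, where
\[
\phi_1=\begin{bmatrix}1&0\\5&1\end{bmatrix},\qquad
\phi_2=\begin{bmatrix}1&0\\-3&1\end{bmatrix}.
\]
The behavioral action is $a=\phi_k^{-1}z$, where $z\sim\mathcal N(0,\Sigma)$ is independent of $s$ and $\Sigma=\operatorname{diag}(1,900)$. The reward is $r(s,a)=c_kb(\phi_ka)$. Here $c=(2,8)^T$, and $b(z)$ is the multiple of $e^{-\|z\|^2}$ with $\E[b(z)]=1$.

\begin{proposition}
\label{prop:gtd}
In this example, let $\theta(0)\ne0$ and let the step sizes satisfy Assumption~\ref{as:step}, with $\sup_t\alpha_t$ small enough. With the GTD critic, Assumption~\ref{as:compact} and (Z) hold, but $\theta(t)$ converges to $\Lambda$ with probability zero.
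\end{proposition}
\begin{proof}
Here $\psi_\theta=z-G_k\theta$. Let $X$ be the matrix with columns $G_1\theta$ and $G_2\theta$, and let $H=G_1+4G_2$. Since $b$ is even, $\E_\beta[r\psi_\theta]=-\frac12Xc=-H\theta$. By Lemma~\ref{lem:critic},
\[
C(\theta)=\Sigma+\tfrac12XX^T,\qquad\chi(\theta)=-C(\theta)^{-1}H\theta.
\]
Since $H$ and $\bar G$ are positive definite, $\Lambda=\{0\}$. The origin also maximizes $J_\beta(\theta)=\sum_kc_kb(G_k\theta)$. Hence (Z) holds once the iterates are confined to a ball around the origin.

\emph{The iterates are bounded.} Since $\psi_\theta^T\chi$ is an orthogonal projection of $r$ in $L^2$, we have $\|\chi\|^2\le\chi^TC\chi\le\E_\beta[r^2]$. So step $t$ has length at most $B\alpha_t$ for a constant $B$. Let $K(\theta)=X^T(2\Sigma)^{-1}X$. The two numbers $\theta^TG_k\chi(\theta)$ are the entries of
\[
X^T\chi=-K(I+K)^{-1}c=-\frac{Kc+(\det K)c}{\det(I+K)},
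\]
where the last equality holds because $K$ is $2\times2$. For $\theta=\lambda e$ with $\|e\|=1$ and $\lambda>0$, the numerator is $\lambda^2$ times
\begin{equation}
\label{eq:inward}
K(e)c+\lambda^2(\det K(e))\,c.
\end{equation}
If $\det K(e)>0$, both entries of \eqref{eq:inward} are positive for large $\lambda$. If $\det K(e)=0$, then $G_2e$ is a multiple of $G_1e$, and the factor is positive because both $e^TG_ke$ are positive. Then all entries of $K(e)$ are positive, and so are those of \eqref{eq:inward}. Now \eqref{eq:inward} is continuous in $e$ and nondecreasing in $\lambda$. By compactness of the unit circle, there is $\lambda_0$ such that $\theta^TG_k\chi(\theta)<0$ for both $k$ whenever $\|\theta\|\ge\lambda_0$. In this region, step $t$ increases $\|\theta\|^2$ by at most $B^2\alpha_t^2$. Therefore, on every path,
\[
\|\theta(t)\|^2\le\big(\|\theta(0)\|+\lambda_0+B\sup_j\alpha_j\big)^2+B^2\sum_j\alpha_j^2.
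\]

\emph{The origin repels the iterates.} We have
\[
\bar G=\begin{bmatrix}1&1\\1&18\end{bmatrix},\qquad
H=\begin{bmatrix}5&-7\\-7&66\end{bmatrix}.
\]
The matrix $A=-\bar G\Sigma^{-1}H$ has trace $2-1181/900>0$ and determinant $17\cdot281/900>0$. Its eigenvalues thus have positive real parts, and $P=\int_0^\infty e^{-\tau A^T}e^{-\tau A}d\tau$ is positive definite with $A^TP+PA=I$.

Write $\theta(t+1)=(I+\alpha_tA_t)\theta(t)$, where the matrices $A_t=-G(s_t)C(\theta(t))^{-1}H$ are uniformly bounded because $C\succeq I$. If $\sup_t\alpha_t$ is small, then $\theta(t)\ne0$ for all $t$, and $Z_t=\log(\theta(t)^TP\theta(t))$ satisfies
\[
Z_{t+1}-Z_t=\alpha_t\xi_t+O(\alpha_t^2),\quad
\xi_t=\frac{2\theta(t)^TPA_t\theta(t)}{\theta(t)^TP\theta(t)}.
\]
Let $\bar\xi_t=\E[\xi_t|s_0,\dots,s_{t-1}]$. The $\xi_t$ are bounded, so the martingale series $\sum_t\alpha_t(\xi_t-\bar\xi_t)$ converges a.s. On the event $\theta(t)\to0$, the conditional mean $-\bar GC(\theta(t))^{-1}H$ of $A_t$ tends to $A$, so $\liminf_t\bar\xi_t\ge1/\|P\|$. Hence $Z_t\to+\infty$ a.s.\ on this event. But $\theta(t)\to0$ means $Z_t\to-\infty$, so the event has probability zero.
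\end{proof}

\section{CONCLUSIONS}
\label{sec:conclusion}
In this paper, we reduced the convergence analysis of off-policy actor-critic learning with policy consensus to one second-moment inequality, a change of variables, and a level-crossing argument that is applied twice. The proof assumes the averaging and ascent properties on which the argument of Zhang and Zavlanos also relies. The ascent hypothesis cannot be dropped: without it their theorem fails for both the GTD critic and the ideal critic, even with one agent and independent samples. For the GTD critic it holds whenever the policy features are orthonormal.

\end{document}
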